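# Motif Mining in Multidimensional Gaussian Random Walks: Lower Bounds for Hashing and an Almost Linear Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Random walks are the usual synthetic input on which motif mining algorithms are tested. We determine how hard this input is. We consider $D$ independent Gaussian random walks of length $n$, and their top-$k$ motifs of length $w$ spanning $d$ dimensions. We assume that $d$ is fixed, that $D,k,w\le n^{o(1)}$, and that $w/\ln n\to\infty$.

With high probability the motifs are at z-normalized distance $(1+o(1))\pi d^2\sqrt w/(2\ln n)$, and their shape tends to a half period of a cosine. For $d\ge2$, any method that generates candidate pairs from one dimension at a time needs $n^{2-2/d-o(1)}$ candidates, and this is tight. The basic MOMENTI algorithm, with failure parameter at most $1/2$, needs expected time $n^{2-2/d^{3/2}-o(1)}$ for every setting of its index parameters.

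In contrast, for every $\varepsilon>0$ we give an algorithm that is exact with probability $1-\delta$ on every input and, with high probability, takes time $O(n^{1+\varepsilon}\log(2/\delta))$ on these random walks. The time bound still holds if an adversary plants motifs by changing $n^{o(1)}$ entries.

## 1 Introduction

A motif of a multidimensional time series is a pair of subsequences that are very similar in $d$ of the $D$ dimensions. The MOMENTI algorithm of Ceccarello, Monaco and Silvestri [1] finds motifs with Locality Sensitive Hashing (LSH). It hashes each dimension separately, lists the collisions, and computes the distance of each pair that collides in at least $d$ dimensions. Its analysis states a bound of about $n^{1+1/c}$ distance computations, where the *contrast* $c$ compares the $n$-th closest pair with the motif.

This leaves two questions. First, the bound does not count the collisions listed, so it does not bound the running time. On the largest real dataset of [1], a few hundred distance computations go with a run of 15.6 hours. Second, the contrast is measured rather than predicted. This is so even for random walks, which [1] uses as the background of its scalability experiment and as the noise in its robustness experiment.

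We answer both questions for Gaussian random walks, with $d$ fixed, $D,k,w\le n^{o(1)}$ and $w/\ln n\to\infty$. We make three contributions.

- **The motifs (Theorem 5.6).** We find their distance, variance and shape. The $n$-th closest pair is asymptotically twice as far apart as the motifs, so the bound of [1] evaluates to at most $n^{3/2+o(1)}$.
- **Lower bounds (Section 6).** We prove unconditional lower bounds for several classes of algorithms. For $d\ge3$, the time of the basic MOMENTI algorithm exceeds $n^{3/2}$ by a polynomial factor. The exponent tends to 2 as $d$ grows, and no better treatment of single dimensions can prevent this.
- **An almost linear algorithm (Theorems 5.1 and 5.7).** It groups subsequences by their variance, the quantity that z-normalization discards, and spends more repetitions on the rarer groups.

The table omits factors $n^{o(1)}$. An LSH family is *radial* if its collision probability depends only on the distance (Definition 3.4).

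| Method | Cost on random walks |
|---|---|
| Random projections in each dimension, with buckets much wider than the motif distance | at least $n^{2-2/d^2}$ |
| Any radial LSH in each dimension | at least $n^{2-2/d^{3/2}}$ |
| Any generation of candidates from single dimensions, $d\ge 2$ | $n^{2-2/d}$ candidates, tight |
| Radial LSH of all subsequences, even on $d$ dimensions jointly | at least $n^{28/27}$ |
| Algorithm 1 | at most $n^{1+\varepsilon}$ |

All results are asymptotic, and we report no experiments.

**Organization.** Section 2 discusses earlier work and Section 3 gives the definitions. Section 4 presents the algorithm. Section 5 analyzes it, describing the motifs of a random walk along the way. Section 6 proves the lower bounds.

## 2 Related Work

Random walks have served as test data for exact motif discovery at least since Mueen et al. [2]. Yeh et al. [3] use them as irrelevant dimensions when evaluating the multidimensional matrix profile, which takes quadratic time. Dau and Keogh [4] observe that motif search is biased towards simple shapes. Theorem 5.6 proves a sharp form of this bias for random walks.

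Contrast-based bounds were given by Ceccarello and Gamper [5] for one dimension and in [1] for several. The recent Panache algorithm [6] reaches near-linear time through a fixed comparison budget, and its recall is evaluated empirically.

For Euclidean closest pair with gap $c$, the best worst-case hashing exponents are $1+1/c^2$ for data-independent LSH [7] and $1+1/(2c^2-1)$ for data-dependent LSH [8]. At $c=2$ these are $5/4$ and $8/7$. Our algorithm uses the hash family of Andoni and Indyk [7], and the convexity step in our radial lower bounds follows O'Donnell, Wu and Zhou [9]. Dubiner [10] adapts hashing to a known distribution. Charikar et al. [11] analyze LSH by counting the points at every distance scale. Yan et al. [12] partition vectors by norm before hashing, for inner product search; theirs is the closest precedent we know for our grouping by variance.

The z-normalized distance between two independent random walks is a function of Yule's "nonsense correlation" [13]. Ernst, Shepp and Wyner [14] computed its limiting variance. A recent preprint [15] derives its exact law, including the behavior near $\pm1$, so we claim no novelty for the tail of one independent pair. We need finite-length bounds that hold jointly with variance and shape, and bounds for overlapping subsequences. We prove these directly.

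## 3 Preliminaries

### 3.1 Time Series and Motifs

Let $\mathbf T$ have length $n$ and $D$ dimensions, and put $N=\ln n$. Let $\mathbf T_a^f\in\mathbb R^w$ be the subsequence starting at $a$ in dimension $f$, with mean $\mu$ and variance $\sigma^2$. We assume that no subsequence is constant. Define
$$X_a^f=\frac{\mathbf T_a^f-\mu\mathbf 1}{w},\qquad Z_a^f=\frac{X_a^f}{\|X_a^f\|},\qquad v_a^f=\frac{\pi^2}{2}\|X_a^f\|^2=\frac{\pi^2\sigma^2}{2w}.$$
We call $v_a^f$ the *scaled variance*.

**Definition 3.1.** Let $y_f(a,b)=\|Z_a^f-Z_b^f\|$. The distance $\operatorname{dist}_d(a,b)$ is the sum of the $d$ smallest values $y_f(a,b)$, and $\operatorname{dims}_d(a,b)$ is the set of dimensions attaining them.

This is the distance of [1] divided by $\sqrt w$. As in [1], we discard trivial matches: a *pair* always satisfies $|a-b|>w/2$. A pair is *overlapping* if $|a-b|<w$, and *disjoint* otherwise.

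**Definition 3.2.** Scan the pairs by increasing distance, breaking ties by index. Select a pair unless one of its indices is within $w/2$ of an index already selected. The first $k$ pairs selected are the *top-$k$ motifs*.

**Definition 3.3.** In the *random walk model*, all increments of all dimensions are independent standard Gaussians. The integer $d$ is fixed, $d\le D\le n^{o(1)}$, $k\le n^{o(1)}$, $w\le n^{o(1)}$, and $w/N\to\infty$. We put
$$R_0=\frac{\pi d^2}{2N},\qquad y_0=\frac{R_0}{d}.$$

"With high probability" (w.h.p.) means with probability tending to 1. Constants may depend on $d$ and on other fixed parameters. Time is measured on a real RAM with rounding and random sampling.

### 3.2 Locality Sensitive Hashing

**Definition 3.4.** A hash family is *radial* if it is defined on every $\mathbb R^m$, and two points at distance $y$ collide with probability $P(y)$, for a continuous function $P$ that does not depend on $m$.

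The discretized random projections [16] used by MOMENTI are radial. With quantization width $r$ they have $P(y)=\mathbb E\max(0,1-|g|y/r)$, where $g$ is a standard Gaussian. Concatenations of radial families are radial.

**Lemma 3.5.** For a radial family, $P$ is nonincreasing, and $P(xy)\ge P(y)^{x^2}$ for all $x\ge1$.

*Proof.* A collision kernel is an average of indicators of equivalence relations, so it is positive semidefinite. Schoenberg's theorem [17] states that a continuous function of the distance that is positive semidefinite on every $\mathbb R^m$ has the form $\int_0^\infty e^{-ty^2}d\nu(t)$, for a finite positive measure $\nu$. Here $\nu$ has mass $P(0)=1$. Monotonicity is immediate, and Jensen's inequality gives the second claim. ∎

Our algorithm needs a family that nearly attains this decay. The following construction is due to Andoni and Indyk [7]. We include the estimates because we use them at all distances.

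**Lemma 3.6.** For each fixed $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. For all $r>0$ and $u\in[\eta N,2N]$ there is a family $\mathcal H(r,u)$ on $\mathbb R^w$, with expected evaluation time $O(wN)$, such that
$$P(y)\ge c_\eta e^{-(1+\eta)u}\quad(y\le r),\qquad P(y)\le e^{-uy^2/r^2}+n^{-2}\quad(y\ge0).$$

*Proof.* By scaling, take $r=1$. Let $m\ge2$ and $W\ge1$ be constants, and put $\theta=1/(4W^2)$. Project to $\mathbb R^m$ by a matrix with independent $\mathcal N(0,1/m)$ entries. Draw a sequence of independent uniform shifts of the lattice $4W\mathbb Z^m$, with a ball of radius $W$ around each lattice point. Hash a point to the first ball containing its image. The expected number of shifts tried is constant.

Suppose two images are at distance $\Delta$. Let $I$ be the volume of the intersection of the radius-$W$ balls around them, divided by the volume of one ball. The first shift covering either image decides the collision, so its probability lies in $[I/2,I]$.

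If nonempty, the intersection lies in a ball of radius $\sqrt{W^2-\Delta^2/4}$, so $I\le e^{-m\theta\Delta^2/2}$. It also contains two cones with that base radius and height $W-\Delta/2$. The unit $m$-ball has at most twice the volume of the unit $(m-1)$-ball, so $I\ge(1-\theta)^{m/2}/(2m)$ when $\Delta\le1$.

The variable $m\Delta^2/y^2$ is chi-squared with $m$ degrees of freedom, and its median is below $m$. Therefore
$$P(y)\le(1+\theta y^2)^{-m/2},\qquad P(y)\ge\frac{(1-\theta)^{m/2}}{8m}\quad(y\le1).$$
Choose $\theta$ so small that $-\ln(1-\theta)\le(1+\eta/4)\theta$, and $\ln(1+\theta y^2)\ge(1-\eta/4)\theta y^2$ for $y^2\le2/\eta$. Then choose $m$ with $\ln(8m)\le\eta m\theta/8$, and put $\kappa=(1-\eta/4)m\theta/2$. We obtain $P(y)\le e^{-\kappa\min(y^2,2/\eta)}$ for all $y$, and $P(y)\ge e^{-(1+\eta)\kappa}$ for $y\le1$. Concatenating $\lceil u/\kappa\rceil$ independent functions proves the lemma. ∎

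## 4 Algorithm

In a random walk, a subsequence of small variance is rough after normalization, and a weak hash separates it from the others. A subsequence of large variance is smooth and needs a selective hash, hence many repetitions. However, only about $ne^{-u}$ subsequences have scaled variance $u$ or more, so we can afford $e^u$ repetitions for them.

The algorithm has a constant parameter $\eta\in(0,1)$, with $1/\eta$ an integer.

*Index construction.* Subsequence $a$ receives, in dimension $f$, the level
$$\ell_a^f=\min\left(\lfloor v_a^f/(\eta N)\rfloor+1,\ 2/\eta\right).$$
A *task* for radius $R$ consists of:

- a set $F$ of $d$ dimensions;
- budgets $(r_f)_{f\in F}$, which are positive multiples of $\eta R/d$ with sum at most $(1+\eta)R$;
- two level vectors $\ell,\ell'\in\{1,\dots,2/\eta\}^F$.

There are $O(D^d)$ tasks for each radius.

*Index traversal.* The radii are $(1+\eta)^iN^{-2}$ for $i=0,1,\dots$, up to the first one that is at least $2d$. Let $M=O(\log\log n)$ be their number.

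**Algorithm 1.**

1. Compute all levels. Let the candidate set $C$ consist of all overlapping pairs.
2. For each radius $R$, in increasing order:
   1. For each task $(F,r,\ell,\ell')$:
      - Let $S$ and $S'$ be the sets of subsequences whose levels on $F$ are $\ell$ and $\ell'$.
      - Put $u_f=\eta N\min(\ell_f,\ell'_f)$, $\;u=\sum_{f\in F}u_f$, and $L=\lceil c_\eta^{-d}e^{(1+\eta)u}\ln(n^3M/\delta)\rceil$.
      - If $\min(|S|,|S'|)\le L$, add all pairs in $S\times S'$ to $C$.
      - Otherwise repeat the following $L$ times. Draw independent $h_f\sim\mathcal H(r_f,u_f)$, sort $S\cup S'$ by the key $(h_f(Z_a^f))_{f\in F}$, and add to $C$ the pairs in $S\times S'$ with equal keys.
   2. Apply the scan of Definition 3.2 to the pairs of $C$ at distance at most $R$. If it selects $k$ pairs, or if $R\ge2d$, return the selection.

## 5 Analysis

### 5.1 Correctness

**Theorem 5.1.** On every input, Algorithm 1 returns the top-$k$ motifs with probability at least $1-\delta/n$.

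*Proof.* Fix a radius $R$ and a pair at distance at most $R$. Let $F=\operatorname{dims}_d(a,b)$, and let $r_f$ be the least multiple of $\eta R/d$ exceeding $y_f(a,b)$. Together with the levels of $a$ and $b$, this defines a task.

That task either adds the pair directly, or adds it in each repetition with probability at least $c_\eta^de^{-(1+\eta)u}$. The pair is therefore missed with probability at most $\delta/(n^3M)$.

By a union bound, with probability at least $1-\delta/n$, every scan sees all pairs within its radius. Each scan is then a prefix of the scan in Definition 3.2. No distance exceeds $2d$, so the last radius covers all pairs. ∎

### 5.2 Tail Bounds

From now on we work in the random walk model. Except in Section 5.4, $\eta$ denotes an arbitrarily small constant.

Let $X$ be one of the vectors $X_a^f$. Then $X=K\xi$, where $\xi$ holds the $w-1$ increments of the subsequence and $wK$ is the pseudoinverse of the difference matrix. The covariance of $X$ is $w^{-2}$ times the pseudoinverse of the Laplacian of a path. Its nonzero eigenvalues are
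$$\lambda_j=\frac1{4w^2\sin^2(\pi j/2w)},\qquad 1\le j<w.$$
Thus $\lambda_1\ge\pi^{-2}$, $\lambda_1\to\pi^{-2}$, and $\lambda_2/\lambda_1\to1/4$. The top unit eigenvector is the half cosine
$$\phi_i=\sqrt{2/w}\,\cos\big(\pi(i-\tfrac12)/w\big).$$
Column $i$ of $K$ has squared norm $i(w-i)/w^3$, so $\sum_j\lambda_j<1/6$.

Let $\Psi(t)=\mathbb E\,e^{-t^2\|X\|^2/2}$. The factorization of the Chebyshev polynomials of the second kind gives
$$\Psi(t)^{-2}=\prod_j(1+t^2\lambda_j)=\frac{\sinh(w\kappa)}{w\sinh\kappa},\qquad\text{where }2\sinh(\kappa/2)=t/w.$$
Since $N=o(w)$, it follows that
$$\Psi(t)=e^{-t/2}\,n^{o(1)}\qquad\text{uniformly for }t=\Theta(N).\tag{1}$$

**Definition 5.2.** A centered Gaussian vector $U$ is *rough* if $\mathbb E\,e^{-t^2\|U\|^2/2}\le(1+t)\Psi(t)$ for all $t\ge0$. A random variable $J\ge0$ is *light* if $\Pr[J\ge sN]\le n^{-s+o(1)}$ for every fixed $s>0$.

We use three facts.

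- A centered Gaussian vector whose covariance dominates that of $X$ is rough.
- For a fixed unit vector $z$, let $\Pi_z$ be the projection onto $z^\perp$. Then $\Pi_zX$ is rough, because by interlacing its $j$-th covariance eigenvalue is at least $\lambda_{j+1}$.
- A sum of a fixed number of independent light variables is light. To see this, cap each term at $sN$, round it down to a multiple of $\eta N$, and take a union bound over the constantly many outcomes.

The $o(1)$ terms below are uniform in the positions of the subsequences, in $z$, and in the angle $\alpha$.

**Lemma 5.3.** Let $\xi$ be a standard Gaussian vector and $q=\xi^{\mathsf T}Q\xi/2$, where $Q\succeq0$, $\|Q\|\le\pi^2\lambda_1$ and $\operatorname{tr}Q\le10$. Let $U$ be a rough linear function of $\xi$. Then $q+1/(8\|U\|^2)$ is light. In particular, every scaled variance is light.

*Proof.* If $A,B\succeq0$ and $\|A\|<1$, then
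$$\det(I-A+B)=\det(I-A)\det\big(I+B^{1/2}(I-A)^{-1}B^{1/2}\big)\ge\det(I-A)\det(I+B).$$
Take $A=(1-\eta)Q$, with $1/\eta$ an integer. For large $n$ we have $\|A\|\le1-\eta/2$, so $\det(I-A)^{-1/2}\le e^{10/\eta}$. Hence
$$\mathbb E\exp\big((1-\eta)q-t^2\|U\|^2/2\big)\le e^{10/\eta}(1+t)\Psi(t).\tag{2}$$

Put $\Lambda=sN$. If $q+1/(8\|U\|^2)\ge\Lambda$, then for some integer $0\le i<1/\eta$,
$$q\ge i\eta\Lambda\qquad\text{and}\qquad\frac1{8\|U\|^2}\ge x_i:=(1-(i+1)\eta)\Lambda.$$
Take $t=4x_i$, which is zero or $\Theta(N)$. On this event $t^2\|U\|^2/2\le x_i$. By Markov's inequality, (1) and (2), the event has probability at most
$$n^{o(1)}\exp\big(-(1-\eta)i\eta\Lambda+x_i-2x_i\big)\le n^{-(1-2\eta)s+o(1)}.$$
Sum over $i$ and let $\eta\to0$. For the last claim, take $q=\pi^2\|X\|^2/2$ and $U=X$. ∎

**Lemma 5.4.** Consider a pair in one dimension, with vectors $X,X'$, scaled variances $v,v'$ and distance $y$. Put $\tau=\pi/(4y)$.

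(a) If the pair is disjoint, then $\pi/y+\Gamma$ is light, where
$$\Gamma=\frac{(v-\tau)^2}{v}+\frac{(v'-\tau)^2}{v'}+\pi^2\|\Pi_\phi X\|^2+\pi^2\|\Pi_\phi X'\|^2.$$

(b) If the pair is overlapping, then $0.52\,\pi/y$ is light.

*Proof.* For $\alpha\in[0,\pi/2]$ let $U_\alpha=X\cos\alpha-X'\sin\alpha$. At the angle $\alpha^*$ with $\tan\alpha^*=\|X\|/\|X'\|$, the vector $U_{\alpha^*}$ is a multiple of the difference of the normalized subsequences, and
$$\frac1{8\|U_{\alpha^*}\|^2}=\frac{\|X\|^{-2}+\|X'\|^{-2}}{8y^2}=\tau^2\Big(\frac1v+\frac1{v'}\Big).\tag{3}$$
In each case we will choose a form $q\ge(v+v')/2$ and a constant $\gamma>0$ such that $J_\alpha=q+\gamma/(8\|U_\alpha\|^2)$ is light for every deterministic $\alpha$.

This implies that $J_{\alpha^*}$ is light. Indeed, suppose $J_{\alpha^*}\ge sN$, and round $\alpha^*$ down to a multiple $\alpha$ of $N^{-2}$. If $q\ge sN$, then $J_\alpha\ge sN$. Otherwise $\|X\|+\|X'\|=O(\sqrt N)$, so $\|U_\alpha-U_{\alpha^*}\|=O(N^{-3/2})$. Then
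$$\|U_\alpha\|\le(1+o(1))\max\Big(\|U_{\alpha^*}\|,\sqrt{\gamma/(8sN)}\Big),$$
which gives $J_\alpha\ge(1-o(1))sN$. A union bound over the $O(N^2)$ rounded angles proves the implication.

(a) Take $\gamma=1$ and $q=v+v'+\pi^2\|\Pi_\phi X\|^2+\pi^2\|\Pi_\phi X'\|^2$. The matrix $Q$ has eigenvalues $\pi^2\lambda_1$ and $3\pi^2\lambda_j$ for $j\ge2$, each twice. Its norm is $\pi^2\lambda_1$ for large $w$, and its trace is at most $\pi^2$. Each $U_\alpha$ is distributed as $X$, so Lemma 5.3 applies. By (3) and the identity $v+\tau^2/v=2\tau+(v-\tau)^2/v$, we have $J_{\alpha^*}=\pi/y+\Gamma$.

(b) Let $h\in(w/2,w)$ be the shift between the two subsequences. Then $U_\alpha=K\zeta$, where $\zeta_i=\xi_i\cos\alpha-\xi_{i+h}\sin\alpha$. The covariance of $\zeta$ is $I-A\sin\alpha\cos\alpha$, where $A$ is the adjacency matrix joining indices that differ by $h$. Since $2h>w$, this graph is a matching. The covariance therefore dominates $I/2$, and $\sqrt2\,U_\alpha$ is rough. Take $\gamma=1/2$.

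The cross-covariance of $X$ and $X'$ is $K_1K_2^{\mathsf T}$, where $K_1$ and $K_2$ consist of the last and the first $w-1-h$ columns of $K$. By the symmetry of the column norms, each has squared Frobenius norm at most $1/12$. So the covariance of $(X,X')$ has norm at most
$$\lambda_1+\tfrac1{12}\le(1+\pi^2/12)\lambda_1\le1.83\,\lambda_1.$$
Lemma 5.3 thus applies to $q=(v+v')/1.83$. By (3) and the AM–GM inequality, $J_{\alpha^*}\ge4\tau/\sqrt{3.66}\ge0.52\,\pi/y$. ∎

The next lemma shows that close pairs do occur at the rate allowed by part (a).

**Lemma 5.5.** Fix an integer $j\ge1$ and $\beta\in(0,2)$, and put $y=j\pi/(\beta N)$. Take $j$ dimensions and $m=n^{1-o(1)}$ mutually disjoint subsequences. With probability $1-n^{-\Omega(1)}$, at least $n^{2-\beta-o(1)}$ pairs of these subsequences are within distance $y$ in each of the $j$ dimensions.

*Proof.* We first consider one dimension. For a disjoint pair, $U=(X-X')/\sqrt2$ and $V=(X+X')/\sqrt2$ are independent copies of $X$. If $\|U\|\le(y/2)\|V\|$, both $X$ and $X'$ make an angle at most $\arcsin(y/2)$ with $V$. The pair is then within distance $y$.

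Now $\|V\|^2\ge\lambda_1g^2$ for a standard Gaussian $g$ independent of $U$. Also $\Pr[g^2\ge x]\ge c\,e^{-(1+\eta)x/2}$ for all $x\ge0$, with $c=c(\eta)>0$. So the pair is within distance $y$ with probability at least
$$c\,\Psi\left(\frac{2\sqrt{1+\eta}}{y\sqrt{\lambda_1}}\right)=n^{-\sqrt{1+\eta}\,\beta/j+o(1)}.$$
As $\eta$ is arbitrary, this probability is at least $n^{-\beta/j-o(1)}$.

Next fix a unit vector $z$, and let $Z=X/\|X\|$. If $\|Z-z\|\le y$, then $\|\Pi_zX\|\le y\|X\|$, and so
$$v+\frac1{8\|\Pi_zX\|^2}\ge v+\frac{\pi^2}{16y^2v}\ge\frac{\pi}{2y}.$$
By Lemma 5.3, this has probability at most $n^{-\beta/(2j)+o(1)}$.

Over the $j$ independent dimensions, a pair is thus close with probability $p\ge n^{-\beta-o(1)}$. Conditioned on any value of one member, it is close with probability at most $p'=n^{-\beta/2+o(1)}$. The number of close pairs has mean $\binom m2p$ and variance at most $\binom m2p+m^3pp'$. By Chebyshev's inequality, it falls below half its mean with probability
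$$O\Big(\frac1{m^2p}+\frac{p'}{mp}\Big)\le n^{\beta-2+o(1)}+n^{\beta/2-1+o(1)}.\qquad∎$$

### 5.3 The Motifs of a Random Walk

**Theorem 5.6.** In the random walk model, the following hold w.h.p.

(a) Every top-$k$ motif has distance $(1+o(1))R_0$. The $n$-th closest pair has distance $(2+o(1))R_0$.

(b) Every top-$k$ motif $(a,b)$ is disjoint. In each dimension $f\in\operatorname{dims}_d(a,b)$,
$$y_f(a,b)=(1+o(1))y_0,\qquad v_a^f,\,v_b^f=(1+o(1))\frac N{2d},$$
and $Z_a^f,Z_b^f$ are both within $o(1)$ of $\phi$, or both within $o(1)$ of $-\phi$.

*Proof.* Fix a small $\eta\le0.01$ and any $k'=n^{o(1)}$. Split the subsequences starting at multiples of $w$ into $k'$ groups of size $n^{1-o(1)}$. Apply Lemma 5.5 to each group, with $j=d$ and $\beta=2/(1+\eta)$. This shows that w.h.p.
$$\text{there are $k'$ pairs at distance at most $(1+\eta)R_0$, on mutually disjoint subsequences.}\tag{4}$$
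Each selected motif blocks at most four of these pairs. Taking $k'=4k$, all top-$k$ motifs have distance at most $(1+\eta)R_0$.

There are at most $n^2$ disjoint pairs, at most $nw$ overlapping pairs, and $n^{o(1)}$ sets $F$ of $d$ dimensions. By Lemma 5.4 and a union bound, w.h.p. every pair and every $F$ satisfy
$$\sum_{f\in F}\Big(\frac\pi{y_f}+\Gamma_f\Big)\le2(1+\eta)N\ \ \text{(disjoint)},\qquad 0.52\sum_{f\in F}\frac\pi{y_f}\le(1+\eta)N\ \ \text{(overlapping)}.\tag{5}$$

For a motif and its set of dimensions, Cauchy–Schwarz gives
$$\sum_f\frac\pi{y_f}\ge\frac{\pi d^2}{\sum_fy_f}\ge\frac{2N}{1+\eta}.$$
Since $1.04>(1+\eta)^2$, the motif cannot be overlapping. The first inequality in (5) now gives $\sum_fy_f\ge R_0/(1+\eta)$ and $\sum_f\Gamma_f\le4\eta N$. It also gives
$$d^2+\sum_{f<g}\frac{(y_f-y_g)^2}{y_fy_g}=\Big(\sum_fy_f\Big)\Big(\sum_f\frac1{y_f}\Big)\le(1+\eta)^2d^2.$$
Hence $y_f=(1+O(\sqrt\eta))y_0$, where the constant depends only on $d$.

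The bound on $\Gamma_f$ then forces both scaled variances to be $(1+O(\sqrt\eta))\pi/(4y_0)$, and $\pi/(4y_0)=N/(2d)$. It also gives $\|\Pi_\phi Z\|=O(\sqrt\eta)$ for both subsequences. Their signs agree because $y_f=o(1)$. Letting $\eta\to0$ proves all claims about the motifs.

Finally, count the pairs at distance at most $2R_0/\beta$. Each has $\sum_{f\in F}\pi/y_f\ge\beta N$ for some $F$. By Lemma 5.4, their expected number is at most $n^{2-\beta+o(1)}+n^{1-0.52\beta+o(1)}$. For $\beta=1+\eta$ this is $o(n)$, so w.h.p. there are fewer than $n$. For $\beta=1-\eta$, Lemma 5.5 gives more than $n$ such pairs w.h.p. ∎

The contrast of [1] uses the largest of the $d$ per-dimension distances, and its analysis treats the "$n$-th motif" as the $n$-th closest pair. With this reading, Theorem 5.6 gives contrast at least $2-o(1)$, and $2+o(1)$ when $d=1$.

The theorem also limits robustness to noise. Append $d$ independent Gaussian random walks to any series, with $w$ as in Definition 3.3. W.h.p. they contain a pair that beats every original motif of distance at least $(1+\varepsilon)R_0$, and $R_0$ tends to zero.

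### 5.4 Running Time

**Theorem 5.7.** Fix $\varepsilon>0$ and take $\eta<\varepsilon/(3d+3)$. Draw a series from the random walk model. Let an adversary, who sees the series but not the algorithm's random choices, change $n^{o(1)}$ entries. W.h.p., Algorithm 1 runs on the result in time $O(n^{1+\varepsilon}\log(2/\delta))$.

*Proof.* Let $B=n^{o(1)}$ bound the number of subsequences containing a changed entry. By (4) with $k'=4k+B$, the top-$k$ motifs of the changed series have distance at most $(1+\eta)R_0$ w.h.p. By the proof of Theorem 5.1, w.h.p. the algorithm uses only radii $R\le(1+\eta)^2R_0$.

These radii have $n^{o(1)}$ tasks in total. Hashing a subsequence, or storing and evaluating a candidate, takes expected time $n^{o(1)}$. Step 1 takes time $n^{1+o(1)}$. It remains to count hash evaluations and candidates in one task. We suppress the factor $\log(2/\delta)$ in $L$.

*Hash evaluations.* Let $S_0,S'_0$ be the sets that the task would use on the unchanged walk. Their members have scaled variance at least $u_f-\eta N$ in each $f\in F$. Scaled variances are light and $u\le2dN$, so
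$$\mathbb E\big(|S_0|+|S_0'|\big)\le e^{-u}n^{1+d\eta+o(1)},\qquad L\le e^un^{2d\eta+o(1)}.$$
Put $H=\min(L,n)(|S|+|S'|)$. Then $H\le L(|S_0|+|S'_0|)+2nB$, so $\mathbb EH\le n^{1+3d\eta+o(1)}$.

A task that adds all pairs directly adds at most $H$ of them. A task that hashes has $L<n$ and computes at most $H$ keys. It lists $O((w+B)H)$ collisions that involve a changed subsequence or two indices less than $w$ apart.

*Other collisions.* The remaining collisions are between disjoint pairs of the unchanged walk. W.h.p. all scaled variances of that walk are below $2N$, so we count only pairs with this property.

Fix a disjoint pair and a dimension $f\in F$. Let $X$ belong to the member that the task requires to have the lower level in $f$, and $X'$ to the other. The level requirements imply $v\le u_f$ and $v'\ge u_f-\eta N$.

Condition on $X'$. Put $z=X'/\|X'\|$ and $t_f=\min(\pi/r_f,4N)$, so that $t_f=\Theta(N)$. Since $y_f\ge\|\Pi_zX\|/\|X\|$, the condition $v\le u_f$ gives
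$$\frac{u_fy_f^2}{r_f^2}\ge\frac{\pi^2\|\Pi_zX\|^2}{2r_f^2}\ge\frac{t_f^2\|\Pi_zX\|^2}{2}.$$
The vector $\Pi_zX$ is rough. By Lemma 3.6 and (1), the probability that the pair has the required levels and collides in dimension $f$ is therefore at most
$$\Pr[v'\ge u_f-\eta N]\,\big((1+t_f)\Psi(t_f)+n^{-2}\big)\le e^{-u_f-t_f/2}\,n^{\eta+o(1)}.$$

The budgets sum to at most $(1+\eta)^3R_0$, so Cauchy–Schwarz gives
$$\sum_f\frac{t_f}2\ge\min\Big(2N,\frac{\pi d^2}{2\sum_fr_f}\Big)\ge(1-3\eta)N.$$
The dimensions are independent. The expected number of these collisions over all repetitions is thus at most
$$n^2\cdot L\cdot e^{-u}\,n^{-1+3\eta+d\eta+o(1)}\le n^{1+(3d+3)\eta+o(1)}.$$
Summing over the tasks and applying Markov's inequality completes the proof. ∎

## 6 Lower Bounds

Algorithm 1 differs from MOMENTI in two ways. It combines $d$ dimensions before listing a collision, and most of its repetitions involve only a few subsequences. We give a lower bound for methods lacking the first feature, and then for radial hashing lacking the second.

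### 6.1 Candidates from Fewer than $d$ Dimensions

**Theorem 6.1.** Fix $1\le j<d$ and $\varepsilon>0$, and consider the random walk model. For every set $G$ of $j$ dimensions, let $\mathcal L_G$ be a list of pairs determined by the dimensions in $G$ and by random bits independent of the input.

(a) If each list has at most $n^{2-2j/d-\varepsilon}$ pairs, then w.h.p. no list contains a top-$k$ motif.

(b) There are such lists that w.h.p. have total size at most $n^{2-2j/d+\varepsilon}$ and together contain all top-$k$ motifs.

*Proof.* Call a pair *close* in dimension $f$ if $y_f\le(1+\eta)y_0$. By Lemma 5.4(a), a disjoint pair is close in a given dimension with probability at most $p=n^{-2/(d(1+\eta))+o(1)}$. By Theorem 5.6, w.h.p. every motif is disjoint and close in $d$ dimensions.

(a) Such a motif is close in at least $d-j$ dimensions outside $G$, and those dimensions are independent of $\mathcal L_G$. Over all lists, the expected number of listed disjoint pairs with this property is at most
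$$D^j\cdot n^{2-2j/d-\varepsilon}\cdot(Dp)^{d-j}\le n^{2\eta-\varepsilon+o(1)}.$$
This tends to zero for $\eta<\varepsilon/2$.

(b) Let $\mathcal L_G$ contain the disjoint pairs that are close in all dimensions of $G$. The expected total size is at most $D^jn^2p^j\le n^{2-2j/d+2\eta+o(1)}$. Apply Markov's inequality. ∎

The lists may be computed in unlimited time, with full knowledge of the model. An algorithm also gains nothing by using the other dimensions to decide when to stop reading a long list, since part (a) applies to the initial segments of the lists.

### 6.2 Radial Hashing

We consider two kinds of *round*. Both hash every subsequence.

- A *separate* round hashes each dimension with an independent function from one radial family. It lists the pairs that collide in some dimension, and *catches* those that collide in at least $d$ dimensions.
- A *joint* round chooses a set $G$ of $d$ dimensions and hashes the concatenation $(Z_a^f)_{f\in G}$ with a radial family. It lists and catches the colliding pairs.

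The *cost* of a round is $n$ plus the number of pairs listed. Each iteration of MOMENTI is a separate round.

**Theorem 6.2.** In the random walk model, w.h.p. the input is such that every round satisfies
$$\mathbb E[\text{cost}]\ge n^{\gamma-o(1)}\Pr[\text{the round catches the top motif}].$$
The expectation and probability are over the hash functions, and one may take:

(a) $\gamma=28/27$ for all rounds;

(b) $\gamma=2-2/d^{3/2}$ for separate rounds;

(c) $\gamma=2-2/d^2$ for separate rounds using concatenated discretized random projections of width at least $r_n$, for any given sequence with $r_nN\to\infty$.

*Proof.* Let $y_*$ be the smallest per-dimension distance of the top motif. By Theorem 5.6, $y_*=(1+o(1))y_0$. Define the *weight* of a round as $p=P(y_*)^d$ if it is separate, and $p=P(\sqrt d\,y_*)$ if it is joint. Since $P$ is nonincreasing, the round catches the motif with probability at most $\binom Ddp=n^{o(1)}p$. It suffices to prove
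$$\mathbb E[\text{cost}]\ge n^{\gamma-o(1)}p.\tag{6}$$

Fix $j\le d$ and $x>j/d$. By Lemma 5.5 and a union bound, w.h.p. every set of $j$ dimensions has at least
$$n^{2-2j/(dx)-o(1)}\tag{7}$$
pairs that are within $xy_*$ in each of its dimensions. This event does not depend on the round.

(a) Take $j=d$ and $x=3$, using the set $G$ in the case of a joint round. By Lemma 3.5, each of the $n^{4/3-o(1)}$ pairs in (7) is listed with probability at least $p^9$. Thus
$$\mathbb E[\text{cost}]\ge n+n^{4/3-o(1)}p^9\ge n^{8/9}\big(n^{4/3-o(1)}p^9\big)^{1/9}=n^{28/27-o(1)}p.$$

Parts (b) and (c) are trivial for $d=1$, so let $d\ge2$.

(b) Take $j=1$ and $x=\sqrt d$. By Lemma 3.5, each pair in (7) is listed with probability at least $P(\sqrt d\,y_*)\ge P(y_*)^d=p$.

(c) A single projection has $-\ln P(y)=(1+o(1))\sqrt{2/\pi}\,y/r$ as $y/r\to0$. Hence $P((1-\eta)dy_*)\ge P(y_*)^d$ for large $n$, and concatenation preserves this inequality. Take $j=1$ and $x=(1-\eta)d$ in (7), and let $\eta\to0$. ∎

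Suppose an algorithm chooses its rounds and its stopping time adaptively, and draws fresh hash functions for each round. Conditioning on the past and summing over rounds shows that its expected cost is at least $n^{\gamma-o(1)}$ times its probability of catching the top motif. MOMENTI reuses hash prefixes, so it needs a separate argument.

**Corollary 6.3.** Consider MOMENTI as specified by Algorithms 1 and 2 of [1], with trivial matches discarded and $\delta\le1/2$. In the random walk model, w.h.p. the input is such that, for all parameters $K,L,r$, its expected running time is at least $n^{2-2/d^{3/2}-o(1)}$. If $r=\omega(\sqrt w/\ln n)$ in the units of [1], it is at least $n^{2-2/d^2-o(1)}$.

*Proof.* Fix an input satisfying Theorem 6.2, and let $P$ be the collision function of one projection. At prefix length $i$ and repetition $j$, MOMENTI stops only if
$$(1-\hat p^{\,i})^j(1-\hat p^{\,i+1})^{L-j}\le\delta,$$
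with the second factor omitted when $i=K$. Here $\hat p=P(y)^d$, where $y$ is the largest of the $d$ distances of a current candidate. Every candidate has total distance at least $dy_*$. So $y\ge y_*$, and $\hat p\le p_*:=P(y_*)^d$.

MOMENTI therefore cannot stop before the first step $(i,j)$ at which the test holds with $p_*$ in place of $\hat p$. This step does not depend on the hash functions. If there is no such step, MOMENTI compares all pairs.

Otherwise, $\prod(1-x_l)\ge1-\sum x_l$ gives $jp_*^i+(L-j)p_*^{i+1}\ge1/2$, again without the second term when $i=K$. Thus MOMENTI lists all collisions of a fixed set of separate rounds, from distinct repetitions, with total weight at least $1/2$. Sum (6) over these rounds, noting that the proofs of (b) and (c) counted only listed pairs. ∎

The corollary concerns time, and does not contradict a bound on distance computations. It does not cover the tensoring variant of [1], which has a different stopping rule. Theorem 6.1 does apply to that variant when its parameters are fixed in advance.

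## 7 Conclusions

For Gaussian random walks in the regime of Definition 3.3, the optimal time exponent of exact motif mining is 1. For methods that generate candidates from single dimensions, the exponent tends to 2 as $d$ grows. The reason is that the motif is exceptional only in its $d$ dimensions taken together: in any one of them, $n^{2-2/d-o(1)}$ other pairs are just as close. The cases of growing $d$, and of $w$ or $D$ polynomial in $n$, remain open.
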